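# Explicit Randomized Runge-Kutta-Nyström Methods with $s$ Force Evaluations: the Order Barrier $s+3/2$ and Its Attainment for $2\le s\le5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an explicit Runge-Kutta-Nyström method with i.i.d. integrable coefficients, whose law is independent of the step size, has $L^2$-order at most $s+3/2$ if it evaluates the force $s$ times per step. This holds even for smooth, strongly convex potentials, and even if the last evaluation is reused in the next step. For sufficiently smooth potentials with bounded higher derivatives, the bound is attained when $s=2,3,4,5$. In particular, two evaluations give order $7/2$ and three give order $9/2$. This is one order more than the schemes of Bou-Rabee and Kleppe, and half an order more than any deterministic Runge-Kutta-Nyström method of the same cost.

## 1 Introduction

Unadjusted Hamiltonian and kinetic Langevin samplers replace a Hamiltonian flow by a time integrator. Their cost is measured in force evaluations, and their bias can be bounded by the $L^2$-error of the integrator. This has renewed interest in randomized integrators, which go back to Stengle [19].

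For Hamiltonian flows, Bou-Rabee and Marsden [4] obtained $L^2$-order $3/2$ with one evaluation per step. Bou-Rabee and Kleppe [3] then introduced randomized Runge-Kutta-Nyström (rRKN) schemes. They proved order $5/2$ with two evaluations for Hessian Lipschitz potentials, and proposed a scheme of order $7/2$ with three evaluations for smoother ones. Later work treats implicit and multistep randomized methods [10, 20]. The lower bounds that we know concern classes of limited regularity [6, 13] or particular schemes [7].

On smooth potentials, these rRKN schemes have lower order than the deterministic methods of Nyström [18] and Albrecht [1], which reach order $s+1$ with $s\le5$ evaluations. We ask how much order an rRKN scheme can obtain from $s$ evaluations. We show that the answer is at most $s+3/2$ for every $s$ (Theorem 1), and we determine it exactly for $s\le5$ (Theorem 2).

| Force evaluations per step | 1 | 2 | 3 | 4 | 5 |
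|---|---|---|---|---|---|
| Randomized schemes of [3, 4] | 3/2 | 5/2 | 7/2 | | |
| Optimal deterministic RKN order | 2 | 3 | 4 | 5 | 6 |
| **Optimal rRKN order** | **2** | **7/2** | **9/2** | **11/2** | **13/2** |

The optimal schemes for $s=2,3,4$ use the Gauss, Radau and Lobatto nodes, respectively. In each, one biased coin per step decides which of two nodes is visited first. For $s=5$ we prove that a mixture of at most six tableaux works, without computing it. To our knowledge, these are the first rRKN schemes whose order exceeds that of every deterministic RKN method of equal cost.

The table concerns smooth potentials and the limit of small steps. Theorem 2 requires $s+3$ derivatives of the potential, and we claim no improvement on [3] when only a Lipschitz Hessian is available. Multistep methods are not covered, and we do not determine the optimal order for $s\ge6$.

The proofs have three components.

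(a) *Cancellation in the mean.* A scheme of order $p$ whose leading error has mean zero has $L^2$-order $p+1/2$. This is Milstein's principle [15], used here as in [3]. Random orderings are a known source of cancellation in splitting methods [9, 14, 17]. What we show is that all leading RKN error coefficients can be cancelled without an extra stage.

(b) *Conditioning.* Restricting the random tableau to a small set costs at most half an order. This reduces the randomized barrier to a deterministic one.

(c) *A dimension count.* A deterministic tableau with $s$ evaluations has order at most $s+1$. This is familiar for small $s$; see also [16] for order $s+1$ on linear problems. We have not found a proof covering every $s$, repeated nodes and reuse, so we give one. It follows the spirit of Butcher's rank arguments [5]. Related spaces of stage defects appear in [2, 12].

Section 2 defines the schemes, Section 3 illustrates them on the linear oscillator, and Section 4 contains the theorems and proofs.

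## 2 The Randomized Algorithms

### 2.1 General rRKN schemes

Let $U:\mathbb R^d\to\mathbb R$ be a potential, let $\mathbf F=-\nabla U$, and let $\varphi_t=(q_t,v_t)$ be the flow of $\dot q=v$, $\dot v=\mathbf F(q)$.

An $m$-stage *tableau* $\theta=(c,A,\beta,b)$ consists of a column $c\in\mathbb R^m$, a real strictly lower triangular matrix $A$, and rows $\beta,b\in\mathbb R^m$. It defines the step
$$
\begin{aligned}
\mathbf F_i&=\mathbf F\Big(x+c_ihv+h^2\sum_{j<i}a_{ij}\mathbf F_j\Big),\\
\Theta_h(\theta)(x,v)&=\Big(x+hv+h^2\sum_i\beta_i\mathbf F_i,\ \ v+h\sum_ib_i\mathbf F_i\Big).
\end{aligned}
$$
Write $|\theta|$ for the sum of the absolute values of its entries. Call $\theta$ *reusing* if $c_1=0$, $c_m=1$ and the last row of $A$ is $\beta$. In that case $\mathbf F_m$ is the first force of the next step.

An *rRKN scheme with $s$ force evaluations* is a recursion
$$
Z_{k+1}=\Theta_h(\theta_k)(Z_k),\qquad Z_0=z,
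$$
where the $\theta_k$ are i.i.d., their law does not depend on $h$, $U$ or $z$, and $E|\theta_0|<\infty$. We require either that $m=s$, or that $m=s+1$ and $\theta_0$ is almost surely reusing. Nodes may repeat or leave $[0,1]$, and weights may be negative.

Both schemes of [3] belong to this class. The 2.5 scheme has $m=s=2$, and its unbounded coefficients are integrable. The 3.5 scheme is reusing, with $m=4$ and $s=3$.

### 2.2 Randomized Gauss 3.5, Radau 4.5 & Lobatto 5.5

In each of the following schemes, a fresh sign $\sigma\in\{-1,1\}$ with the stated mean is drawn at every step, and $\beta_i=b_i(1-c_i)$.

**Gauss 3.5** ($s=2$). Take $E\sigma=\sqrt3/2$ and
$$
c_1=\frac{3-\sigma\sqrt3}6,\qquad c_2=\frac{3+\sigma\sqrt3}6,\qquad a_{21}=\frac13,\qquad b=\Big(\frac12,\frac12\Big). \tag{1}
$$

**Radau 4.5** ($s=3$). Take $E\sigma=\sqrt6/3$ and
$$
\begin{gathered}
c=\Big(0,\frac{6-\sigma\sqrt6}{10},\frac{6+\sigma\sqrt6}{10}\Big)^{\!\top},\qquad
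b=\Big(\frac19,\frac{16+\sigma\sqrt6}{36},\frac{16-\sigma\sqrt6}{36}\Big),\\
a_{21}=\frac{c_2^2}2,\qquad a_{32}=\frac1{24\,b_3c_2},\qquad a_{31}=\frac{c_3^2}2-a_{32}.
\end{gathered} \tag{2}
$$

**Lobatto 5.5** ($s=4$). Take $E\sigma=\sqrt5/3$ and
$$
\begin{gathered}
c=\Big(0,\frac{5-\sigma\sqrt5}{10},\frac{5+\sigma\sqrt5}{10},1\Big)^{\!\top},\qquad b=\frac1{12}(1,5,5,1),\\
a_{21}=\frac{c_2^2}2,\quad a_{32}=\frac{c_3^2}2,\quad a_{41}=\frac{1-5c_2^2}2,\quad a_{43}=\frac{5c_2^2}2,\quad a_{31}=a_{42}=0.
\end{gathered} \tag{3}
$$

### 2.3 Application to unadjusted chains

We consider the two chains of [3]. Let $\xi_k\sim\mathcal N(0,I_d)$ be independent of each other and of the tableaux.

A transition of *unadjusted Hamiltonian Monte Carlo* (uHMC) runs the scheme for $T/h\in\mathbb N$ steps from $(X_k,\xi_k)$ and returns the final position $X_{k+1}$.

For a friction $\gamma\ge0$, put $O_h(\xi)(x,v)=(x,e^{-\gamma h}v+(1-e^{-2\gamma h})^{1/2}\xi)$. The *unadjusted kinetic Langevin chain* and the corresponding *exact splitting* are
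$$
Z^u_{k+1}=O_h(\xi_k)\circ\Theta_h(\theta_k)(Z^u_k),\qquad Z^e_{k+1}=O_h(\xi_k)\circ\varphi_h(Z^e_k),\qquad Z^u_0=Z^e_0=z .
$$
For $\gamma=0$ these are the rRKN scheme and the Hamiltonian flow.

## 3 An Illustration

Let $\mathbf F(x)=-x$. Expanding one step of Gauss 3.5 gives
$$
\Theta_h(\theta)z-\varphi_hz=\frac{h^4}6\Big(c_1-\frac14\Big)z+O(h^5|z|).
$$
The node $c_1$ has mean $1/4$ and variance $1/48$. The leading errors are therefore independent centered dilations, and the $L^2$-error at time $T$ is
$$
\frac{\sqrt T\,|z|}{24\sqrt3}\,h^{7/2}+O(h^4).
$$
Freezing $\sigma$ at either value gives an error of order $h^3$.

The 2.5 scheme of [3] has the same cost. Its leading local error is $h^3(\mathcal U-2/3)x/4$ in velocity, where $\mathcal U$ is triangular with variance $1/18$. Its $L^2$-error at time $T$ is thus $\big(\frac1{288}\int_0^T|q_t|^2dt\big)^{1/2}h^{5/2}+O(h^3)$.

## 4 Theory

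### 4.1 $L^2$-accuracy Theorems

Let $t_k=kh$ and
$$
e(h)=\max_{t_k\le T}\big(E|Z_k-\varphi_{t_k}(z)|^2\big)^{1/2}.
$$
Let $\mathcal P$ be the class of $C^\infty$ potentials, in any dimension, with $\min U=U(0)=0$, with $\frac12I\preceq\nabla^2U\preceq2I$, and with bounded derivatives of each order at least two. These potentials satisfy Assumptions A.1–A.3 of [3].

**Theorem 1 (Order barrier).** *Let $s\ge1$ and $T>0$. For every rRKN scheme with $s$ force evaluations, there are $U\in\mathcal P$, an initial condition $z$ and $\varepsilon>0$ such that*
$$
e(h)\ \ge\ \varepsilon\,h^{s+3/2}\qquad\text{for all sufficiently small }h.
$$
*If the scheme is deterministic, or if $s=1$, this holds with $h^{s+1}$ in place of $h^{s+3/2}$.*

**Theorem 2 (Attainment).** *For each $s\in\{2,3,4,5\}$ there is an rRKN scheme with $s$ force evaluations and the following property. If $U\in C^{s+3}(\mathbb R^d)$ has bounded derivatives of orders $2,\dots,s+3$, then for all $T>0$, $\gamma\ge0$, $z\in\mathbb R^{2d}$ and $0<h\le1$,*
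$$
\max_{t_k\le T}\big(E|Z^u_k-Z^e_k|^2\big)^{1/2}\ \le\ K(1+|z|)^{s+2}\,h^{s+3/2},
$$
*where $K$ depends only on the scheme, $U$, $T$ and $\gamma$. For $s=2,3,4$ one can take (1), (2), (3). For $s=5$ the law can be supported on at most six tableaux.*

The case $\gamma=0$ bounds $e(h)$. Since Verlet has order two with one evaluation, the two theorems give the last row of the table.

**Corollary 3 (Bias of uHMC).** *In the setting of Theorem 2, suppose also that $\alpha I\preceq\nabla^2U\preceq LI$ with $\alpha>0$, and that $LT^2\le1/4$. Let $\pi\propto e^{-U}$. For all sufficiently small $h$ and any fixed starting point,*
$$
\limsup_{k\to\infty}\mathcal W_2(\operatorname{Law}(X_k),\pi)\le Kh^{s+3/2},
$$
*where $K$ depends only on the scheme, $U$ and $T$.*

### 4.2 Lemmas used in the proofs

We first recall the classical order conditions [11, Section II.14]. Products of columns are taken componentwise, $\mathbf 1$ is the column of ones, and $(JP)(t)=\int_0^t(t-\tau)P(\tau)\,d\tau$. Integrals without limits are over $[0,1]$.

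The *elementary weights* are the formal expressions generated recursively by
$$
\Phi=c^j\,(A\Phi_1)\cdots(A\Phi_k),\qquad j,k\ge0,
$$
where the order of the factors is immaterial and the empty product is $\mathbf 1$. To $\Phi$ we attach a monomial and an elementary differential:
$$
\hat\Phi=t^j(J\hat\Phi_1)\cdots(J\hat\Phi_k),\qquad
\mathbf F_\Phi(x,v)=\mathbf F^{(j+k)}(x)[v,\dots,v,\mathbf F_{\Phi_1},\dots,\mathbf F_{\Phi_k}].
$$
Let $|\Phi|=\deg\hat\Phi$. There are universal constants $\alpha_\Phi>0$ such that the Taylor series of $\Theta_h(\theta)-\varphi_h$ is
$$
\sum_\Phi\alpha_\Phi\Big(h^{|\Phi|+2}\Big[\beta\Phi-\int(1-t)\hat\Phi\Big]\mathbf F_\Phi,\ \ h^{|\Phi|+1}\Big[b\Phi-\int\hat\Phi\Big]\mathbf F_\Phi\Big). \tag{4}
$$
A tableau has *order at least $p$* if the brackets multiplying $h,\dots,h^p$ vanish. A random tableau has *mean order at least $p$* if their expectations vanish.

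**Lemma 4 (Convex potentials detect every order condition).** *The functions $(U,z)\mapsto\mathbf F_\Phi(z)$, with $U$ ranging over $\mathcal P$, are linearly independent.*

**Lemma 5 (Randomization gains at most half an order).** *Let $r<\infty$ be the smallest order of a tableau in the support of an rRKN scheme, and let $T>0$. There are $U\in\mathcal P$, $z$ and $\varepsilon>0$ with $e(h)\ge\varepsilon h^{r+1/2}$ for all small $h$. If the scheme is deterministic, then $e(h)\ge\varepsilon h^r$.*

**Lemma 6 (Deterministic barrier).** *An $m$-stage tableau has order at most $m+1$. A reusing $m$-stage tableau has order at most $m$.*

**Lemma 7 (Cancellation without extra stages).** *For $s=2,3,4$, the tableaux (1), (2), (3) have order at least $s+1$ almost surely and mean order at least $s+2$. For $s=5$, some law on at most six five-stage tableaux has these properties.*

### 4.3 Proofs of the Theorems

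Throughout, $K$ denotes a constant independent of $h$ that may change from line to line.

**Proof of Theorem 1.** By Lemma 6, every tableau in the support has order at most $s+1$. Lemma 5 then gives both the general and the deterministic claim.

Let $s=1$. If $r\le1$, Lemma 5 gives $e(h)\ge\varepsilon h^{3/2}$. Otherwise every tableau in the support has order two. For $m=1$ this forces $b=1$ and $c=\beta=1/2$. For a reusing tableau with $m=2$ it forces $\beta=(1/2,0)$ and $b=(1/2,1/2)$. In either case the scheme is deterministic. ∎

**Proof of Theorem 2.** Take the finitely supported law of Lemma 7, and let $D(\theta,z)=\Theta_h(\theta)(z)-\varphi_h(z)$. For $1\le j\le s+2$ and $h\le1$, the chain rule bounds the $j$-th $h$-derivatives of each $\mathbf F_i$ and of $\mathbf F(q_h)$ by $K(1+|z|)^j$. Taylor's theorem, (4) and Lemma 7 give
$$
|D(\theta,z)|\le Kh^{s+2}(1+|z|)^{s+2},\qquad |E\,D(\theta,z)|\le Kh^{s+3}(1+|z|)^{s+2}.
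$$

An increment of $Z^e_k$ is a term bounded by $Kh(1+|Z^e_k|)$ plus an independent centered Gaussian with covariance at most $2\gamma hI$. By the Grönwall and Doob inequalities,
$$
E(1+|Z^e_k|)^{2s+4}\le K(1+|z|)^{2s+4}\qquad(t_k\le T).
$$

Put $\Delta_k=Z^u_k-Z^e_k$ and $D_k=D(\theta_k,Z^e_k)$. The map $O_h(\xi)$ is 1-Lipschitz, and $\Theta_h(\theta)-\mathrm{id}$ is $Kh$-Lipschitz. Hence
$$
|\Delta_{k+1}|\le|\Delta_k+S_k+D_k|\qquad\text{with }|S_k|\le Kh|\Delta_k|.
$$
Square this, and condition on the past $\mathcal F_k$ in the term $\langle\Delta_k,D_k\rangle$. Young's inequality yields
$$
\begin{aligned}
E|\Delta_{k+1}|^2&\le(1+Kh)E|\Delta_k|^2+h^{-1}E\big|E(D_k\mid\mathcal F_k)\big|^2+KE|D_k|^2\\
&\le(1+Kh)E|\Delta_k|^2+Kh^{2s+4}(1+|z|)^{2s+4}.
\end{aligned}
$$
Iterating over at most $T/h$ steps proves the theorem. ∎

**Proof of Corollary 3.** Chen and Vempala [8] show that, under the stated assumptions,
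$$
|q_T(x,v)-q_T(y,v)|\le\lambda|x-y|,\qquad\lambda=(1-\alpha T^2/4)^{1/2}.
$$
Since $b\mathbf 1=1$ and $\mathbf F$ is Lipschitz, we also have $|D(\theta,z)|\le Kh^2(1+|z|)$. The error at time $T$ is therefore surely at most $Kh(1+|z|)$, and so
$$
|X_{k+1}|\le(\lambda+Kh)|X_k|+K(1+|\xi_k|).
$$
For small $h$, the limit superior of each moment of $X_k$ is thus bounded independently of $h$ and $X_0$.

Let $Y_0\sim\pi$ and $Y_{k+1}=q_T(Y_k,\xi_k)$, so that $Y_k\sim\pi$ for all $k$. Theorem 2 gives
$$
\|X_{k+1}-Y_{k+1}\|_{L^2}\le\lambda\|X_k-Y_k\|_{L^2}+Kh^{s+3/2}\big\|(1+|X_k|+|\xi_k|)^{s+2}\big\|_{L^2},
$$
and the claim follows by iteration. ∎

### 4.4 Proofs of the Lemmas

**Proof of Lemma 4.** We first recall why the elementary differentials $G_\Phi$ are independent when $G$ ranges over all polynomial vector fields. View $\Phi$ as a rooted tree with force vertices and velocity leaves, and use one coordinate for each vertex. At a force vertex, let the component of $G$ be the product of the coordinates of its children. At a velocity leaf, let it be zero. Let $v$ be the indicator vector of the velocity leaves. By induction on the tree, the root component of $G_\Psi(0,v)$ is nonzero exactly when $\Psi=\Phi$.

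Now suppose that a finite sum $\sum\lambda_\Phi\mathbf F_\Phi(x,v)$ vanishes for all $U\in\mathcal P$ and all $(x,v)$. This sum is a polynomial in $v$ and finitely many derivatives of $U$ at $x$.

Every choice of these derivatives with Hessian close to $I$ occurs in $\mathcal P$. To see this, cut off the Taylor terms of degree at least three on a small ball, then translate and add a constant. The polynomial therefore vanishes on an open set, and hence identically. In particular, the identity holds for complex polynomial potentials.

Given a polynomial field $G$ on $\mathbb R^d$, take the potential in $2d$ variables
$$
U(x',x'')=-\tfrac12\sum_j(x'_j-\mathrm ix''_j)\,G_j(x'+\mathrm ix'').
$$
With $\ell(x',x'')=x'+\mathrm ix''$, differentiation gives $\ell\circ\mathbf F=G\circ\ell$. Consequently $\ell\,\mathbf F_\Phi(x,v)=G_\Phi(\ell x,\ell v)$ for every $\Phi$. Thus $\sum\lambda_\Phi G_\Phi=0$ for every $G$, and all $\lambda_\Phi$ vanish. ∎

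**Proof of Lemma 5.** Let $\mu$ be the law of the tableau. On its support, the local error is $h^{r+1}\mathcal E(\theta,z)+O(h^{r+2})$, locally uniformly, with $\mathcal E$ smooth.

By Lemma 4, we can fix $U\in\mathcal P$, $z$ and $\theta_*\in\operatorname{supp}\mu$ with $\mathcal E(\theta_*,z)\ne0$. Choose a ball $B$ around $\theta_*$ so small that the mean $\bar{\mathcal E}$ of $\mathcal E(\cdot,z)$ under $\mu_B=\mu(\cdot\mid B)$ is nonzero. Let $n=\lfloor\tau/h\rfloor$, where $\tau\le T$ is a small constant and $h\le\min(\tau,1)$.

*Step 1: the conditioned scheme has error at least of order $h^r$.* Let $Z'_k$ start at $z$ and use i.i.d. tableaux $\theta'_k\sim\mu_B$. Since $B$ is bounded, $|Z'_k-z|\le K\tau$ for $k\le n$. Also $D\varphi_{-t}=I+O(\tau)$ for $t\le\tau$. Therefore
$$
\varphi_{-t_{k+1}}(Z'_{k+1})-\varphi_{-t_k}(Z'_k)=h^{r+1}\big(\mathcal E(\theta'_k,z)+O(\tau)\big).
$$
Sum over $k<n$ and take expectations. For small $\tau$ this gives $|E\varphi_{-t_n}(Z'_n)-z|\ge nh^{r+1}|\bar{\mathcal E}|/2$. Hence, for some $\varepsilon'>0$,
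$$
E|Z'_n-\varphi_{t_n}(z)|\ge\varepsilon'h^r. \tag{5}
$$
If the scheme is deterministic, then $Z'=Z$ and we are done.

*Step 2: truncation.* Let $\mu_h=\mu(\cdot\mid|\theta|\le1/h)$. Integrability gives $n\,\mu(|\theta|>1/h)\to0$. So for small $h$, with probability at least $1/2$, the first $n$ tableaux all satisfy $|\theta_k|\le1/h$. From now on let $Z_k$ use i.i.d. tableaux $\theta_k\sim\mu_h$, independent of the $\theta'_k$. Then
$$
E|Z_n-\varphi_{t_n}(z)|^2\le2e(h)^2, \tag{6}
$$
where $e(h)$ still denotes the error of the original scheme.

*Step 3: a small global error forces small local variances.* If $|\theta|\le1/h$, each stage point is Lipschitz in the initial condition, with a constant depending only on $m$. Thus $\Theta_h(\theta)-\mathrm{id}$ is $Kh(1+|\theta|)$-Lipschitz.

Let $g_k(y)$ be the expected value at step $n$ of the chain started from $y$ at step $k$. By independence,
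$$
\operatorname{Lip}(g_k-\mathrm{id})\le\big(1+Kh(1+E_\mu|\theta|)\big)^n-1\le\tfrac12
$$
for small $\tau$. In particular, $|g_k(y)-g_k(y')|\ge|y-y'|/2$.

Write $\operatorname{Var}Y=E|Y-EY|^2$, which is half the mean squared distance between two independent copies of $Y$. Since $g_k(Z_k)$ is a martingale,
$$
\operatorname{Var}Z_n=\sum_{k<n}E\operatorname{Var}\big(g_{k+1}(Z_{k+1})\mid Z_k\big)
\ge\frac18\sum_{k<n}E\big|\Theta_h(\theta_k)(Z_k)-\Theta_h(\tilde\theta_k)(Z_k)\big|^2,
$$
where the $\tilde\theta_k\sim\mu_h$ are independent copies.

For small $h$, the density of $\mu_B$ with respect to $\mu_h$ is at most $1/\mu(B)$. Put $\eta_k=|\Theta_h(\theta_k)(Z_k)-\Theta_h(\theta'_k)(Z_k)|$. The last display and (6) give
$$
\sum_{k<n}E\eta_k^2\le\frac{16\,e(h)^2}{\mu(B)}.
$$

*Step 4: comparison.* We have $|Z_{k+1}-Z'_{k+1}|\le(1+Kh)|Z_k-Z'_k|+\eta_k$. By the Cauchy-Schwarz inequality,
$$
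E|Z_n-Z'_n|\le K\sum_{k<n}E\eta_k\le K\sqrt n\,e(h).
$$
Together with (5) and (6), this gives $\varepsilon'h^r\le Kh^{-1/2}e(h)$. ∎

**Proof of Lemma 6.** Let the tableau have order at least $p\ge3$, and put $C=\operatorname{diag}(c)$. Let $\mathbf e_i$ be the standard basis columns.

Consider words $\omega$ in the letters $C$ and $A$. Give the letters weights 1 and 2, and let $|\omega|$ be the total weight. Replacing $C$ by multiplication by $t$ and $A$ by $J$, and applying the word to the constant 1, gives a monomial $\hat\omega=\kappa_\omega t^{|\omega|}$. Each $\omega\mathbf 1$ is an elementary weight. So, with $u=\mathbf 1$,
$$
b\,\omega u=\int\hat\omega\qquad(|\omega|\le p-1). \tag{7}
$$

Define the *defect spaces*
$$
N_k=\operatorname{span}\{(\omega-\kappa_\omega C^{|\omega|})u:\ |\omega|\le k\},\qquad n_k=\dim N_k .
$$
They are nested, $n_0=n_1=0$, and $b$ annihilates $N_{p-1}$. The vector
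$$
d_j=AC^ju-\frac{C^{j+2}u}{(j+1)(j+2)}
$$
lies in $N_{j+2}$. It follows that $AN_k\subset N_{k+2}$, and clearly $CN_k\subset N_{k+1}$.

*Step 1: growth of the defect spaces.* This step uses only (7), with $u$ an arbitrary column. Call $a$ an *active node* if $c_i=a$ and $u_i\ne0$ for some $i$. We prove three facts.

* **(G1)** $n_k>n_{k-2}$ for $3\le k\le p-1$. Hence $n_k\ge\lfloor(k-1)/2\rfloor$ for $k\le p-1$.
* **(G2)** Suppose $p\ge6$ and $n_4=1$. Let $i_1$ be the first index with $c_{i_1}u_{i_1}\ne0$, and put $a=c_{i_1}$. Then $N_3=N_4$ is spanned by an eigenvector of $C$ with eigenvalue $a$, and $2a$ is an active node.
* **(G3)** If $p\ge7$, then $n_6\ge3$.

For (G1), suppose $N_k=N_{k-2}=:N$. Then $N$ is invariant under $A$ and $C$, and $y=Cu$ satisfies $(A-C^2/6)y=d_1\in N$. Since $by=1/2$, we have $y\notin N$. Choose $i$ such that $y$ lies in $N+\operatorname{span}(\mathbf e_i,\dots,\mathbf e_m)$ but not in the invariant space
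$$
N'=N+\operatorname{span}(\mathbf e_{i+1},\dots,\mathbf e_m).
$$
Modulo $N'$ we have $Ay\equiv0$ and $Cy\equiv c_iy$. Hence $c_i=0$ and $C^2u\in N'$. Since $C$ is diagonal, $C=Q(C)C^2$ for some polynomial $Q$. Thus $y\in N'$, a contradiction.

For (G2), the $i_1$-th entry of $d_1$ is $-a^3u_{i_1}/6\ne0$. So $d_1$ spans $N_3=N_4$, and $Cd_1\in N_4$ forces $Cd_1=ad_1$. By (7), $bC(C-a)^2u>0$, so there is a first index $i_2$ with $u_{i_2}\ne0$ and $c_{i_2}\notin\{0,a\}$. Both $d_1$ and $d_2$ vanish at $i_2$. By triangularity,
$$
0=\big(AC(C-a)u\big)_{i_2}=u_{i_2}\Big(\frac{c_{i_2}^4}{12}-\frac{a\,c_{i_2}^3}6\Big),
$$
which gives $c_{i_2}=2a$.

For (G3), suppose $n_6\le2$. By (G1), $n_4=1$, and $N_5=N_6$ is a $C$-invariant plane. In the notation of (G2),
$$
(d_3)_{i_2}=a^2(ACu)_{i_2}-\frac{u_{i_2}(2a)^5}{20}=u_{i_2}(2a)^5\Big(\frac1{24}-\frac1{20}\Big)\ne0 .
$$
The eigenvalues of $C$ on $N_6$ are therefore $a$ and $2a$.

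Since $bC(C-a)^2(C-2a)^2u>0$, there is a first index $i$ with $u_i\ne0$ and $c_i\notin\{0,a,2a\}$. All of $N_6$ vanishes at $i$. So for $P=t(t-a)(t-2a)$ and for $P=t^2(t-a)(t-2a)$,
$$
0=(AP(C)u)_i=u_i\,(JP)(c_i).
$$
After rescaling, this says that $a/c_i$ and $2a/c_i$ are the zeros of the quadratic orthogonal polynomial for the weight $t(1-t)$. Those zeros are $(5\pm\sqrt5)/10$, and their ratio is not 2. This proves (G3).

*Step 2: duality.* The reflection $t\mapsto1-t$ conjugates $J$ to its adjoint. So after reversing the order of the stages, (7) also holds for $(I-C,A^\top,b^\top,\mathbf 1^\top)$ in place of $(C,A,u,b)$. Let $N_k^*$ be the defect spaces of this dual system, written as rows, and let $n^*_k=\dim N_k^*$. Step 1 applies to them.

An element of $N^*_k$ has the form $b\,\Pi(C,A)$. Here $\Pi$ is a combination of words of weight at most $k$, and $\int\Pi(t,J)P=0$ for all polynomials $P$.

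Fix $l+k=p-1$, and put
$$
\mathcal R=\{P(c):\deg P\le l\},\qquad\mathcal L=\{bQ(C):\deg Q\le k\}.
$$
By (7), $N^*_k$ annihilates $N_l+\mathcal R$, and $\mathcal L$ annihilates $N_l$. Let $\rho$ be the rank of the pairing between $\mathcal L$ and $\mathcal R$. Then $\dim(N_l+\mathcal R)\ge n_l+\rho$ and $\dim(N_k^*+\mathcal L)\ge n_k^*+\rho$. In particular,
$$
m\ \ge\ \rho+n_l+n^*_k. \tag{8}
$$

*Step 3: the case $c_1\ne0$.* Here $d_0\ne0$, so (G1) gives $n_l\ge\lfloor l/2\rfloor$. Also $\rho=\min(k,l)+1$. If $p$ is odd, take $k=l$. If $p$ is even, take $|k-l|=1$ with $l$ even. In both cases (8) gives $m\ge p-1$, as required.

If instead $c_1=0$, we may append a stage with node 1, row $\beta$ and zero weights. This gives a reusing tableau with $m+1$ stages and the same order. It therefore remains to prove that $m\ge p$ for reusing tableaux.

*Step 4: reusing tableaux.* Add $\mathbf e_m$ to $\mathcal R$, and add $\mathbf e_1^\top,\mathbf e_m^\top$ to $\mathcal L$. The annihilation properties of Step 2 persist:

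* $\mathbf e_1^\top$ annihilates $N_l$, since $\mathbf e_1^\top C=\mathbf e_1^\top A=0$.
* $N_k^*$ annihilates $\mathbf e_m$, since $(I-C)\mathbf e_m=A\mathbf e_m=0$.
* $\mathbf e_m^\top$ annihilates $N_l$. Indeed, $\mathbf e_m^\top C=\mathbf e_m^\top$, $\mathbf e_m^\top A=\beta$ and the conditions on $\beta$ in (4) give $\mathbf e_m^\top\omega\mathbf 1=\kappa_\omega$ for $|\omega|\le p$.

So (8) holds for the enlarged pairing. A polynomial of degree at most $k+2$ that vanishes at 0 and 1 and is orthogonal to all polynomials of degree at most $k$ is zero. Hence
$$
\rho\ge\min(l+1,k+3). \tag{9}
$$

Suppose next that $\rho\le l+1$. Then $\mathcal L$ annihilates some $y=P(c)+\lambda\mathbf e_m$ with $(P,\lambda)\ne0$. Testing against $\mathbf e_1^\top$, $\mathbf e_m^\top$ and the rows $b(I-C)C^j$, $j<k$, gives
$$
\lambda=-P(1),\qquad P=t\tilde P\ne0,\qquad\int t(1-t)\tilde P\,t^j=0\quad(0\le j<k). \tag{10}
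$$
This forces $\deg\tilde P\ge k$. Therefore $\rho\ge l+2$ whenever $l\le k$.

Now (8) gives $m\ge p$ in each of the following cases. The last row uses (G3) and (G1).

| $p$ | $(l,k)$ | $\rho\ge$ | $n_l+n_k^*\ge$ |
|---|---|---|---|
| $2q+1$, $q$ odd | $(q,q)$ | $q+2$ | $q-1$ |
| $2q+1$, $q$ even | $(q+1,q-1)$ | $q+2$ | $q-1$ |
| $4$ | $(3,0)$ | $3$ | $1$ |
| $2q\ge10$ | $(q,q-1)$ or $(q+1,q-2)$, with $l$ even | $q+1$ | $q-1$ |

*Step 5: the remaining cases $p=2q$, $q\in\{3,4\}$.* Suppose $m\le2q-1$. Each of the choices $(l,k)=(q+1,q-2)$, $(q,q-1)$, $(q-1,q)$ has $\rho\ge q+1$, and $n_l+n_k^*\ge q-2$ by (G1). All these bounds are therefore equalities. Thus $m=2q-1$ and
$$
n_3=n_4=1,\qquad n_{q+1}=q-2,\qquad n_2^*=0,\qquad n^*_{q-1}=q-3,\qquad n^*_q=1 .
$$

First take $(l,k)=(q+1,q-2)$. The annihilator of $N_{q+1}$ has dimension $q+1$, so it equals $\mathcal L$. It contains $\beta-b(I-C)$, because $q+1\le p-2$. This row vanishes on all $P(c)$ with $\deg P\le q$, and by the proof of (9) these columns pair nondegenerately with $\mathcal L$. So the row is zero. Together with $n^*_2=0$, we obtain
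$$
\beta=b(I-C),\qquad bA=\tfrac12\,b(I-C)^2. \tag{11}
$$

Next take $(l,k)=(q,q-1)$. By (G2), the line $N_q$ is $C$-invariant, and hence so is its annihilator $\mathcal Y$. Counting dimensions gives $\mathcal Y=\mathcal L+N^*_{q-1}$, of dimension $2q-2$.

Since $\rho=l+1$, there is a column $y$ as in (10). It is annihilated by $\mathcal Y$, so $y\in N_q$. By (10), the zeros of $\Lambda=(t-1)P$ are the $q+1$ Lobatto nodes. Since $\Lambda(c)=(C-I)y\in N_q$,
$$
\sum_ib_i\,Q(c_i)\Lambda(c_i)=0\qquad\text{for every polynomial }Q .
$$
The measure $\sum_ib_i\delta_{c_i}$ is therefore supported on the Lobatto nodes, and by (7) it is the Lobatto rule. Its weights are positive, and its weight at 1 is $1/(q(q+1))$.

Let $b^{(a)}$ be the part of $b$ on the stages with $c_i=a$. It belongs to $\mathcal Y$, by $C$-invariance. The Lobatto nodes thus give $q+1$ eigenvectors of $C$ in $\mathcal Y$, each with a nonzero sum of entries. Let $j$ be the last index with $b_j(1-c_j)\ne0$.

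* If $q=3$, these four eigenvectors form a basis of $\mathcal Y$.
* If $q=4$, the dual of (G2) shows that $N_3^*\subset\mathcal Y$ is spanned by an eigenvector of $C$ with eigenvalue $c_j\ne1$. Its entries sum to zero, so it completes the five eigenvectors to a basis.

In both cases the eigenvalue 1 is simple on $\mathcal Y$. Since $\mathbf e_m^\top\in\mathcal Y$, it follows that $b^{(1)}=b_m\mathbf e_m^\top$ and $b_m=1/(q(q+1))$. Hence $(bA)_j=b_m\beta_j$, and (11) gives
$$
1-c_j=\frac2{q(q+1)}.
$$

If $q=3$, then $b^{(5/6)}\ne0$, although $5/6$ is not a Lobatto node. If $q=4$, then $c_j=9/10$, and the dual of (G2) gives $b^{(4/5)}\ne0$. But $4/5$ is neither $c_j$ nor a Lobatto node. Both conclusions contradict the list of eigenvalues on $\mathcal Y$. ∎

**Proof of Lemma 7.** All our tableaux satisfy $\beta=b(I-C)$, so the position conditions in (4) follow from the velocity conditions. We must show that
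$$
b\Phi=\int\hat\Phi\qquad\text{almost surely if }|\Phi|\le s,\ \text{ and in the mean if }|\Phi|=s+1. \tag{12}
$$
The Gauss, Radau and Lobatto rules in (1)–(3) are exact up to degree $s+1$. This settles $\Phi=c^j$ for $s\le4$.

*The case $s=2$.* We have $bA\mathbf 1=1/6$. Since $Ec_1=1/4$ and $Ec_2=3/4$, the two remaining conditions hold:
$$
E\,b(c\,A\mathbf 1)=\frac{Ec_2}6=\frac18,\qquad E\,bAc=\frac{Ec_1}6=\frac1{24}.
$$

For $s\ge3$ we have $c_1=0$ and $A\mathbf 1=c^2/2$, so each factor $A\mathbf 1$ can be replaced by $c^2/2$. Up to degree six, the weights left to check are
$$
c^j,\qquad c^iAc^{j+1},\qquad A^2c,\qquad c\,A^2c,\quad A(c\,Ac),\quad A^2c^2,\quad(Ac)^2 .
$$
Here $A^2c$ has degree five and the last four have degree six.

*The case $s=3$.* By construction, $bAc=b_3a_{32}c_2=1/24$. Since $Ec_2=2/5$ and $Ec_3=4/5$,
$$
E\,b(c\,Ac)=\frac{Ec_3}{24}=\frac1{30},\qquad E\,bAc^2=\frac{Ec_2}{24}=\frac1{60}.
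$$

*A reduction for $s=4,5$.* These tableaux also satisfy $bA=\frac12b(I-C)^2$. This is checked directly for (3), and is imposed below for $s=5$. It gives
$$
b(c^iA\Psi)=\tfrac12\,b\big((1-c)^2\Psi\big)-\sum_{k<i}\beta(c^kA\Psi),
$$
and the exact integrals obey the same identity. Hence the conditions of degree at most $D\le6$ are fixed linear combinations of the following:

* **(Q)** $bc^j=1/(j+1)$ for $j\le D$;
* **(M)** $120\,\beta(c^iAc^{j+1})=\int t^i\tau^j\,d\nu$ for $i+j\le D-4$;
* **(S)** if $D=6$, also $\beta A^2c=1/5040$ and $b(Ac)^2=1/252$.

Here $\nu$ is the probability measure with density $120\,\tau(t-\tau)(1-t)$ on $0<\tau<t<1$. Under $\nu$, the means of $t$ and $\tau$ are $2/3$ and $1/3$. Both variances are $2/63$, and the covariance is $1/63$.

*The case $s=4$.* Since $c_2c_3=1/5$ and $\beta_3=5c_2/12$, we have $120\beta_3a_{32}c_2=1$. The left side of (M) is therefore $c_3^ic_2^j$. As $Ec_3=2/3$ and $Ec_2=1/3$, (12) follows.

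*The case $s=5$: a family of order six.* Take $c_1=0$, $c_5=1$ and $c_i=\frac12+y_i$ for $i=2,3,4$, where
$$
y_3=-\frac{y_2+y_4}{\Gamma},\qquad\Gamma=1+20y_2y_4 .
$$
This relation says that $\int t(1-t)\prod_{i=2}^4(t-c_i)=0$. So the interpolatory weights $b$ satisfy (Q) up to degree five.

Call $(y_2,y_4)$ *admissible* if $\Gamma\ne0$, the five nodes are distinct, and $b_3b_4b_5\ne0$. For such a pair, define $a_{32},a_{42},a_{43}$ by $120\beta_ia_{ij}c_j=M_{ij}$, where
$$
M_{32}=\frac{c_4-2/3}{c_4-c_3},\qquad M_{43}=\frac{1/3-c_2}{c_3-c_2},\qquad M_{42}=1-M_{32}-M_{43}.
$$
Choose $a_{21},a_{31},a_{41}$ so that the row sums are $c_i^2/2$. Choose the last row so that $bA=\frac12b(I-C)^2$. Its sum is then $1/2$, because $bA\mathbf 1=1/6=bc^2/2$.

The left sides of (M) are the moments of the signed measure $\sum M_{ij}\delta_{(c_i,c_j)}$. This measure has the same mass and first moments as $\nu$. Every admissible tableau therefore has order at least six.

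*The errors of degree six.* The quadratics $(t-c_3)(t-c_4)$, $(t-c_4)(\tau-c_2)$ and $(\tau-c_2)(\tau-c_3)$ vanish on the support of the signed measure. So the three errors in (M) are, up to sign, their $\nu$-integrals:
$$
\begin{aligned}
f_1&=(y_3-\tfrac16)(y_4-\tfrac16)+\tfrac2{63},\\
f_2&=(y_2+\tfrac16)(y_4-\tfrac16)+\tfrac1{63},\\
f_3&=(y_2+\tfrac16)(y_3+\tfrac16)+\tfrac2{63}.
\end{aligned}
$$
The error in (Q) is
$$
bc^6-\frac17=\int t(1-t)\Big(t-\frac12\Big)\prod_{i=2}^4(t-c_i)=\frac{y_2y_3+y_2y_4+y_3y_4+\frac3{28}}{120}=\frac{f_1+f_2+f_3}{120}.
$$
Applying the quadrature rule to $t(1-t)(t-c_2)(t-c_4)$ gives
$$
\beta_3c_3(c_3-c_2)(c_3-c_4)=\Gamma/120. \tag{13}
$$
Since $\beta A^2c=M_{43}M_{32}/(120^2\beta_3c_3)$, the two errors in (S) are $f_4/120$ and $f_5$, where
$$
f_4=\frac{(y_2+\frac16)(y_4-\frac16)}{\Gamma}-\frac1{42},\qquad f_5=b(Ac)^2-\frac1{252}.
$$

It suffices to show that $0$ lies in the convex hull of the vectors $f=(f_1,\dots,f_5)$ over all admissible pairs. Carathéodory's theorem then gives a law with at most six atoms. If $0$ is not in the convex hull, there is $\lambda\ne0$ with $\lambda\cdot f\ge0$ on all admissible pairs. We show that this forces $\lambda=0$.

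*The coefficient $\lambda_5$ vanishes.* For small $|\epsilon|$, consider the four-point Radau rule, with fixed node 0, for the functional $P\mapsto\int P-\epsilon P(1)$. It is exact up to degree six and depends continuously on $\epsilon$. At $\epsilon=0$ its weights are positive, and its free nodes $c_2,c_3,c_4$ are distinct points of $(0,1)$.

Add the node 1 with weight $b_5=\epsilon\ne0$. The resulting rule is exact up to degree six, and $\Gamma\ne0$ by (13). It therefore comes from an admissible pair.

As $\epsilon\to0$, the first four rows of $A$ and the errors $f_1,\dots,f_4$ stay bounded. The conditions of order six give $b\big((c-c_3)(c-c_4)(Ac-c^3/6)\big)=0$, that is,
$$
(1-c_3)(1-c_4)\Big(\epsilon\,(Ac)_5-\frac\epsilon6\Big)=\frac{b_2c_2^3}6(c_2-c_3)(c_2-c_4).
$$
Thus $\epsilon(Ac)_5$ has a nonzero limit. Consequently $f_5=(\epsilon(Ac)_5)^2/\epsilon+O(1)$ is unbounded in both directions, and $\lambda_5=0$.

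*The other coefficients vanish.* The admissible pairs form the complement of a proper algebraic subset of the plane, so they are dense. Hence $\sum_{i\le4}\lambda_if_i\ge0$ wherever $\Gamma\ne0$.

This sum is a polynomial in $(y_2,y_4)$ divided by $\Gamma$, and $\Gamma$ changes sign across the hyperbola $\Gamma=0$. The numerator must therefore vanish on the hyperbola:
$$
-\lambda_1(y_2+y_4)(y_4-\tfrac16)-\lambda_3(y_2+y_4)(y_2+\tfrac16)+\lambda_4(y_2+\tfrac16)(y_4-\tfrac16)=0 .
$$
Letting $y_4\to\infty$ along the hyperbola gives $\lambda_1=0$. Letting $y_2\to\infty$ gives $\lambda_3=0$, and then $\lambda_4=0$. Finally, $f_2$ takes both signs, so $\lambda_2=0$. This contradiction completes the proof. ∎
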